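\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\re}{\operatorname{Re}}

\title{Cheap Bootstrap for Stochastic Gradient Descent\\ without Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cheap bootstrap of Lam and Wang builds a Student-$t$ confidence interval from a stochastic gradient descent (SGD) run and as few as one perturbed copy. Their proof of exact coverage needs four moments of the gradient noise and strong convexity of every sampled loss. We show that under infinite variance the coverage of their online interval can be arbitrarily close to zero, and we repair it by changing the random multipliers at steps with a large gradient. With the same number of runs and the same $t$ quantile, the new interval is asymptotically exact for noise attracted to a stable law of unknown index in $(1,2]$ and arbitrary skewness. Its length has the order of the SGD error. It is also exact for symmetric noise with no limit law, and a variant handles irregular skewed tails. The results hold for the averaged and the last iterate and need no convexity of the sampled losses. The main idea is to choose multipliers that make the joint error of the runs rotationally invariant, although it is neither Gaussian nor independent across runs.
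\end{abstract}

\section{Introduction}
Consider the problem of minimizing $H(x)=\E[h(x,\zeta)]$ over $x\in\R^d$ from i.i.d.\ observations $\zeta_1,\zeta_2,\dots$. Starting from a fixed $x_0$, stochastic gradient descent (SGD) computes
\begin{equation}\label{eq:sgd}
x_t=x_{t-1}-\eta_t\nabla h(x_{t-1},\zeta_t),\qquad t=1,\dots,n,
\end{equation}
and reports either the last iterate $x_n$ or the average $n^{-1}\sum_{t\le n}x_t$. We seek a confidence interval for $v^\top x^*$, where $x^*$ is the minimizer and $v\ne0$ is given, for example a coordinate vector.

\citet{LW} do this with a fixed number $B$ of additional runs. Their Theorem 1 gives asymptotically exact coverage for two procedures: an offline one that resamples the data (COfB), and an online one that multiplies the gradients by exponential variables (COnB). It assumes that the noise $\xi=\nabla h(x^*,\zeta)$ has four moments, and that all eigenvalues of every $\nabla^2h(x,\zeta)$ lie in a fixed interval $[l,L]$ with $l>0$. They leave open whether the latter condition can be relaxed, and whether COnB works for the last iterate. We answer both questions for the online method. Our main aim, however, is to keep the conclusion of their theorem when there is no central limit theorem.

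\subsection{Existing Methods and Challenges}
The online multiplier bootstrap is due to \citet{Fang}, and the use of a $t$ pivot with few replicates to \citet{Lam}. \citet{Zhong} treat nonconvex objectives, and \citet{Shesh} obtain rates for the bootstrap approximation under sub-Gaussian noise. Further guarantees with a fixed number of replicates are given by \citet{Paul} and \citet{Zeng}. For SGD, these results rest on a Gaussian limit or on consistency of the bootstrap.

Under infinite variance, SGD can have non-Gaussian stable limits \citep{Kras,Wang,BMY}. They depend on a tail index, on a spectral measure and on the Hessian, none of which is known. The ordinary bootstrap is then inconsistent even for a sample mean \citep{Athreya}. For means, the known remedies include subsampling \citep{RW} and, for symmetric data, the wild bootstrap \citep{CGT}.

The closest work is that of \citet{BGY}, who construct confidence regions for averaged SGD beyond finite variance by subsampling. Their method requires a subsample size, and their experiments show that coverage depends on this choice. Subsampling also relies on a statistic having nearly the same law at two very different sample sizes. A limit theorem supplies this, but irregular tails need not.

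\subsection{Our Contributions}
We introduce the \emph{balanced cheap online bootstrap} (BCOnB). Like COnB, it makes one pass over the data, uses $B+1$ gradients per observation and $O((B+1)d)$ memory, and allows $B=1$. We prove the following.
\begin{enumerate}
\item BCOnB is asymptotically exact, with the usual $t_B$ quantile, throughout the stable domains of attraction of index $\alpha\in(1,2]$, and for a large class of symmetric noises that lie in no domain of attraction. Both outputs are covered. Under finite variance it is asymptotically equivalent to COnB (Theorem~\ref{thm:main}).
\item A variant is exact for heavy tails that are neither symmetric nor regularly varying. It pays an arbitrarily slowly growing factor in length (Theorem~\ref{thm:irregular}).
\item COnB itself is exact, for both outputs, in the whole Gaussian domain of attraction and without sample-wise convexity. Outside that domain it can fail badly. Moreover, no method with root-$n$ length on bounded data is valid under moment conditions of order below two alone (Theorem~\ref{thm:main} and Proposition~\ref{prop:limits}).
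\end{enumerate}
To our knowledge, no earlier interval for SGD has a known pivotal limit under skewed infinite-variance noise, or exact coverage in the absence of a limit law. Table~\ref{tab} compares the closest guarantees.

\begin{table}[t]
\centering\small
\caption{Guarantees of \citet{LW} for COnB, of \citet{Shesh} for the multiplier bootstrap (MB), of \citet{BGY} (BGY), and of this paper.}\label{tab}
\begin{tabular}{lcccc}
\toprule
& COnB & MB & BGY & BCOnB\\
\midrule
Infinite variance & no & no & yes & yes\\
Output & average & average & average & average or last iterate\\
Critical value & $t_B$ quantile & Monte Carlo & subsampling & $t_B$ quantile\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are classical. Student's law needs only rotational invariance; see \citet{Efron}. Signed combinations of independent stable variables can remove skewness; see \citet{Zol}. Our index estimator is a version of that of \citet{MS98}. The linearization follows \citet{PJ}, with $p$th moments in place of variances as in \citet{Kras} and \citet{Wang}. The new element is a multiplier that leaves the mean gradient unchanged and makes the joint limit of all runs rotationally invariant, whatever the Hessian and the spectral measure.

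\section{Methodology}
Write $|\cdot|$ for the Euclidean norm, $\|X\|_q=(\E|X|^q)^{1/q}$, and $\ell_t=\log(t+2)$. We maintain runs $x^0_t,\dots,x^B_t$. At each step we draw a vector $M=(M_0,\dots,M_B)$ with mean $e_0=(1,0,\dots,0)$. Run $0$ multiplies its gradient by $M_0$, and run $b\ge1$ multiplies its gradient by $M_0+M_b$. Every run thus has an unbiased gradient. COnB is the case in which $M$ equals
\[
O=(1,\mathcal E_1-1,\dots,\mathcal E_B-1),
\]
with independent standard exponentials $\mathcal E_b$.

Fix any constant $\kappa>1$. Let $U$ be uniform on $[0,1]$ and $Z_0,\dots,Z_B$ standard normal, independent of each other and of $O$. For $\omega\in(1,2]$ define the \emph{balanced multiplier}
\begin{equation}\label{eq:K}
K(\omega)=k_\omega\,\chi_\omega\,\tilde Z,\qquad \tilde Z=(|Z_0|,Z_1,\dots,Z_B),\qquad
k_\omega=\sqrt{\frac\pi2}\,\frac{\kappa^\omega+1}{\kappa^\omega-\kappa},
\end{equation}
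where $\chi_\omega=1$ if $U\le\kappa^\omega/(\kappa^\omega+1)$, and $\chi_\omega=-\kappa$ otherwise. The positive and negative parts of $\chi_\omega$ have equal moments of order $\omega$, so $\chi_\omega$ removes the skewness of a tail of index $\omega$. Its mean is nevertheless positive, because $\omega>1$, and $k_\omega$ is chosen so that $\E K(\omega)=e_0$.

We use $K$ only when the gradient is large, and interpolate continuously between the two multipliers:
\begin{equation}\label{eq:M}
\begin{gathered}
M(\theta,\omega)=e_0+\cos\theta\,(O-e_0)+\sin\theta\,(K(\omega)-e_0),\\
\theta_t(z)=\tfrac\pi2\min\{1,(zt^{-1/4}-1)_+\}.
\end{gathered}
\end{equation}
Thus $M(\theta_t(z),\omega)$ equals $O$ for $z\le t^{1/4}$ and $K(\omega)$ for $z\ge2t^{1/4}$. A subscript $t$ on $M,O,K,U,\tilde Z$ denotes an independent copy, independent of the data.

The tail index is estimated from one running scalar. For $A\ge1$, let $1/\ind_t(A)$ be the point of $[\frac12,\,1-\frac1{2\ell_t}]$ nearest to $(\log A)/\ell_t$. Algorithm~\ref{alg} gives the procedure, in which $t_{B,1-\gamma/2}$ is the $1-\gamma/2$ quantile of Student's law $t_B$ with $B$ degrees of freedom.

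\begin{algorithm}[ht]
\caption{Balanced Cheap Online Bootstrap (BCOnB)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_0^b=x_0$ for $b=0,\dots,B$, and $A_1=1$.
\FOR{$t=1,\dots,n$}
\STATE $g_t\gets\nabla h(x^0_{t-1},\zeta_t)$, \quad $\hat\alpha_t\gets\ind_t(A_t)$, \quad $A_{t+1}\gets(A_t^2+|g_t|^2)^{1/2}$
\STATE $\hat M_t\gets M_t(\theta_t(|g_t|),\hat\alpha_t)$
\STATE $W_{t,0}\gets\hat M_{t,0}$, and $W_{t,b}\gets\hat M_{t,0}+\hat M_{t,b}$ for $b=1,\dots,B$
\STATE $x_t^b\gets x_{t-1}^b-\eta_tW_{t,b}\nabla h(x^b_{t-1},\zeta_t)$ for $b=0,\dots,B$
\ENDFOR
\STATE Let $\hat x^b=n^{-1}\sum_{t=1}^nx_t^b$ for all $b$, or $\hat x^b=x_n^b$ for all $b$.
\STATE $s_n^2\gets B^{-1}\sum_{b=1}^B\big(v^\top(\hat x^b-\hat x^0)\big)^2$
\STATE Return $\mathcal I_n=[v^\top\hat x^0-t_{B,1-\gamma/2}s_n,\ v^\top\hat x^0+t_{B,1-\gamma/2}s_n]$.
\end{algorithmic}
\end{algorithm}

\section{Main Theoretical Guarantees}
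Only gradients enter the analysis, and $\nabla H(x)$ means $\E\nabla h(x,\zeta)$. Let $\xi_t=\nabla h(x^*,\zeta_t)$, and fix $p\in(1,2]$.

\begin{assumption}\label{as:H}
The map $\nabla H$ is continuous, and $(x-x^*)^\top\nabla H(x)>0$ for $x\ne x^*$. For a symmetric positive definite $G$, we have $\nabla H(x)=G(x-x^*)+O(|x-x^*|^p)$ as $x\to x^*$.
\end{assumption}

\begin{assumption}\label{as:mom}
$\|\xi\|_p<\infty$, and $\|\nabla h(x,\zeta)-\xi\|_p\le L|x-x^*|$ for some $L$ and all $x$.
\end{assumption}

In particular $\E\xi=0$. Curvature is required only of $H$, and only at $x^*$. Put $u=G^{-1}v$.

\begin{assumption}\label{as:tail}
One of the following holds.
\begin{itemize}
\item[(a)] For some $r_n>0$, the vector $r_n^{-1}\sum_{t\le n}\xi_t$ converges in law to a limit $\Xi$ such that $u^\top\Xi$ is not constant. Then $\Xi$ is stable, and $\alpha$ denotes its index.
\item[(b)] The vectors $\xi$ and $-\xi$ have the same law. For some $\alpha\le2$, some $c_0>0$ and all large $z$,
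\[
\E\big[\min\{1,|\xi|^2/z^2\};\ |u^\top\xi|\ge c_0|\xi|\big]\ge c_0z^{-\alpha}.
\]
\end{itemize}
\end{assumption}

In both cases $p\le\alpha\le2$. Case (a) includes every noise with finite variance for which $u^\top\xi$ is not almost surely zero. Case (b) asks for no regularity of the tail. For $\alpha=2$, its inequality says only that $u^\top\xi$ is not almost surely zero.

\begin{assumption}\label{as:step}
$\eta_t=\eta t^{-\rho}$ with $\eta>0$, $\rho\in(\frac12,1]$ and $\rho(p-1)>1-1/\alpha$. If $\rho=1$, then also $\eta\lambda_{\min}(G)>\frac12$.
\end{assumption}

If $p$ can be taken arbitrarily close to $\alpha$, the condition on $\rho$ reads $\rho\alpha>1$. It is then the familiar $\rho>\frac12$ for $\alpha=2$, and $\rho=1$ works for every $\alpha$. If the tail has index $\alpha<1/\rho$, then $\eta_t|\xi_t|>1$ infinitely often, so SGD with additive noise does not even converge almost surely.

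Define the effective sample size as $N=n$ for the average and $N=\lceil n^\rho\rceil$ for the last iterate. Let $T_n=v^\top(\hat x^0-x^*)/s_n$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:H}--\ref{as:step} hold. For every fixed $B\ge1$ and either output, BCOnB satisfies $T_n\Rightarrow t_B$. Hence, for every $\gamma\in(0,1)$,
\[
\lim_{n\to\infty}\PP(v^\top x^*\in\mathcal I_n)=1-\gamma .
\]
Under Assumption~\ref{as:tail}(a), the following also hold.
\begin{itemize}
\item[(i)] The length of $\mathcal I_n$ and the error of plain SGD \eqref{eq:sgd} in direction $v$ both have exact order $r_N/N$. That is, the ratios to $r_N/N$ and their reciprocals are $O_P(1)$.
\item[(ii)] If $\alpha=2$, then $T_n\Rightarrow t_B$ for COnB as well, with either output.
\item[(iii)] If $\E|\xi|^2<\infty$, the endpoints of the BCOnB and COnB intervals, computed with the same exponentials, differ by $o_P(N^{-1/2})$.
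\end{itemize}
\end{theorem}

The assumptions of \citet{LW} imply Assumptions~\ref{as:H}--\ref{as:tail} with $p=\alpha=2$. Part (ii) therefore contains their guarantee for COnB and extends it to the last iterate, with one qualification. They state the averaged case at $\rho=1$ without a lower bound on $\eta$. Their argument needs such a bound too: for $h=(x-\zeta)^2/2$ and $\eta<\frac12$, the error has order $n^{-\eta}$, not $n^{-1/2}$.

By (iii), balancing has no asymptotic cost under finite variance. In case (a) with $\alpha<2$, it multiplies the stable scale parameter of the estimation error by
\[
\|K_0(\alpha)\|_\alpha=\frac{\kappa^\alpha+1}{\kappa^\alpha-\kappa}\Big(\frac{2\kappa^\alpha}{\kappa^\alpha+1}\Big)^{1/\alpha}\frac{\|Z_0\|_\alpha}{\|Z_0\|_1};
\]
see \eqref{eq:cf} and \eqref{eq:iso}. As $\kappa\to\infty$ this tends to $2^{1/\alpha}\|Z_0\|_\alpha/\|Z_0\|_1$. The limit is below $2$, since it is log-convex in $1/\alpha$ and equals $2$ at $\alpha=1$ and $\sqrt\pi$ at $\alpha=2$.

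The next result needs neither symmetry nor a limit law. Put
\[
Q(z)=\E\min\{|\xi|/z,\ |\xi|^2/z^2\}.
\]

\begin{theorem}\label{thm:irregular}
Suppose that, for some $\alpha\in(1,2)$, some $c_0>0$ and all large $z$,
\begin{equation}\label{eq:D}
\PP\big(|\xi|>z,\ |u^\top\xi|\ge c_0|\xi|\big)\ge c_0\max\{Q(z),z^{-\alpha}\},
\end{equation}
and that Assumptions~\ref{as:H}, \ref{as:mom} and \ref{as:step} hold. Run Algorithm~\ref{alg} with $\hat\alpha_t\equiv2$ and with $\kappa_t$ in place of $\kappa$ at step $t$, where $\kappa_t\downarrow1$ and $(\kappa_t-1)^{-1}=O(\ell_t)$. Then $T_n\Rightarrow t_B$ for every $B\ge1$ and either output. The length of $\mathcal I_n$ is $O_P\big((\kappa_n-1)^{-1}r/N\big)$, where $r$ solves $NQ(r)=1$.
\end{theorem}

For $d=1$, condition \eqref{eq:D} holds whenever $\PP(|\xi|>z)\asymp z^{-\alpha}$. An example is the centered version of a variable equal to $2^{j/\alpha}$ with probability $2^{-j}$, $j\ge1$. It has a one-sided tail and lies in no domain of attraction.

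Finally, both the change of multipliers and some condition on the tails are needed.

\begin{proposition}\label{prop:limits}
In (ii) and (iii), let $d=1$, $v=1$ and $h(x,\zeta)=x^2/2-\zeta x$, so that $x^*=\E\zeta$.
\begin{itemize}
\item[(i)] Let $\eta_t=\eta t^{-\rho}$ with $\rho\in(\frac12,1)$. Let Assumptions~\ref{as:H} and \ref{as:mom} hold with $p>\max\{2\rho,1+\frac1{2\rho}\}$, and let $u^\top\xi$ not be almost surely zero. Then averaged COnB satisfies $T_n\Rightarrow t_B$ for all $B$ if and only if $u^\top\xi$ is in the domain of attraction of the normal law.
\item[(ii)] Let $\eta_t=1/t$. For every $B$, $\gamma$ and $\epsilon>0$, there is a Pareto law for $\zeta$ under which Assumptions~\ref{as:H}--\ref{as:step} hold and COnB has $\limsup_n\PP(x^*\in\mathcal I_n)<\epsilon$, for either output.
\item[(iii)] Let $\mathcal J_n$ be any intervals, possibly randomized, computed from $\zeta_1,\dots,\zeta_n$. Suppose their length is $O_P(n^{-1/2})$ whenever $\zeta$ has finite support. Then some law with finite moments of all orders below $2$ has $\liminf_n\PP(x^*\in\mathcal J_n)=0$.
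\end{itemize}
\end{proposition}

Our guarantees are asymptotic and concern a fixed problem. We prove no rate for the coverage error and report no experiments; the index estimate may converge only logarithmically. We do not analyze COfB, since the online method covers both of its outputs.

\section{Ideas behind the Main Guarantees}
The proof has three steps. We reduce all runs to one weighted sum of the noise, show that this sum is asymptotically rotationally invariant, and read off Student's law. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $t$. Sums over $t$ run from $1$ to $n$.

\subsection{Linearization via Moments of Order $p$}
Let $\Phi_{t,s}=\prod_{j=t+1}^s(I-\eta_jG)$. Define
\[
a_t=\eta_t\Phi_{t,n}v\ \text{ for the last iterate},\qquad
a_t=\frac{\eta_t}n\sum_{s=t}^n\Phi_{t,s}v\ \text{ for the average},
\]
and put $w_t=Na_t$, $Y_t=a_t^\top\xi_t$ and $V_n^2=\sum_tY_t^2$. By Assumption~\ref{as:step} we can fix $\mu\in(0,\lambda_{\min}(G))$, $\nu\in(\frac12,\frac34)$ and $\beta$ such that
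\[
1-1/\alpha<\beta<\min\{\nu,\rho(p-1)\},\qquad\text{and}\qquad\nu<\eta\mu\ \text{ if }\rho=1.
\]
The next three lemmas are proved in Appendix~\ref{app:A}. The first two use Assumption~\ref{as:tail} only through $p\le\alpha\le2$.

\begin{lemma}\label{lem:w}
There is $\delta\in(0,\frac14)$ such that, with $\tau_n=N^{1/\alpha-1}n^{-\delta}$:
\begin{itemize}
\item[(i)] $N^{-1}\sum_t|w_t|^q\le C$ for $\frac12\le q\le2+\delta$.
\item[(ii)] $\ell_n^3\big\{\max_tt^{1/4}|a_t|+\sum_t|a_t|t^{-\beta}+(\sum_t|a_t|^pt^{-\beta})^{1/p}\big\}=o(\tau_n)$, and $N\max_t|a_t|^2\to0$.
\item[(iii)] For each $c_0>0$ there is $c_1>0$ such that, for all large $n$ and all $y$ with $|u^\top y|\ge c_0|y|$, at least $c_1N$ indices $t$ satisfy $|w_t^\top y|\ge c_1|y|$.
\end{itemize}
\end{lemma}

Collect the errors in the vector
\[
X_n=\big(v^\top(\hat x^0-x^*),\ v^\top(\hat x^1-\hat x^0),\dots,v^\top(\hat x^B-\hat x^0)\big)\in\R^{B+1}.
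\]

\begin{lemma}\label{lem:lin}
Let Assumptions~\ref{as:H}, \ref{as:mom} and \ref{as:step} hold. For COnB, $X_n=-\sum_tY_tO_t+o_P(\tau_n)$. For BCOnB, and for the variant in Theorem~\ref{thm:irregular},
\[
X_n=-\sum_tY_t\,M_t(\theta_t(|\xi_t|),\hat\alpha_t)+o_P(\tau_n).
\]
\end{lemma}

The index $\hat\alpha_t$ still depends on the trajectory. To remove this dependence, let $A_t^\circ=(1+\sum_{s<t}|\xi_s|^2)^{1/2}$. Put $\alpha_t^\circ=\alpha$ in case (a), and $\alpha_t^\circ=\ind_t(A_t^\circ)$ in case (b). Define
\[
M_t^\circ=M_t(\theta_t(|\xi_t|),\alpha_t^\circ),\qquad S_n=\sum_tY_tM_t^\circ .
\]

\begin{lemma}\label{lem:index}
Under Assumptions~\ref{as:H}--\ref{as:step}, BCOnB satisfies $X_n=-S_n+o_P(\tau_n+V_n)$.
\end{lemma}

\subsection{From Linearization to Rotational Invariance}
The multipliers have three symmetries. The first is used for Gaussian limits, the second for symmetric noise, and the third for stable limits.

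\begin{lemma}\label{lem:mult}
For fixed $\theta$ and $\omega\in(1,2]$, we have $\E M(\theta,\omega)=e_0$ and $\|M(\theta,\omega)\|_3\le C/(\omega-1)$. Moreover:
\begin{itemize}
\item[(i)] $\E[M(\theta,\omega)M(\theta,\omega)^\top]=m^2I$ for a number $m=m(\theta,\omega)\ge1$.
\item[(ii)] If $\varsigma$ is an independent fair sign, then $\varsigma\tilde Z$ is standard normal in $\R^{B+1}$.
\item[(iii)] $\E(\lambda^\top K(\omega))_+^\omega=\E(\lambda^\top K(\omega))_-^\omega=\frac12|\lambda|^\omega\,\E|K_0(\omega)|^\omega$ for all $\lambda\in\R^{B+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The mean and the moment bound follow from $\E\chi_\omega=(\kappa^\omega-\kappa)/(\kappa^\omega+1)$ and $\E\tilde Z=\sqrt{2/\pi}\,e_0$. The independent vectors $O$ and $K(\omega)$ have covariances $I-e_0e_0^\top$ and $k_\omega^2\E\chi_\omega^2\,I-e_0e_0^\top$. This gives (i) with $m^2=\cos^2\theta+k_\omega^2\E\chi_\omega^2\sin^2\theta$. Part (ii) is immediate. For (iii), the positive and the negative part both have $\omega$th moment
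\[
k_\omega^\omega\,\frac{\kappa^\omega}{\kappa^\omega+1}\,\E\big[(\lambda^\top\tilde Z)_+^\omega+(\lambda^\top\tilde Z)_-^\omega\big].
\]
By (ii), the last expectation equals $|\lambda|^\omega\E|Z_0|^\omega$.
\end{proof}

We use the following standard description of domains of attraction; see \citet[Section XVII.5]{Feller} and \citet[Chapters 7 and 8]{MS01}.

\begin{lemma}\label{lem:doa}
Let $\E\xi=0$ and $\|\xi\|_p<\infty$, and let Assumption~\ref{as:tail}(a) hold. Then $\E e^{iw^\top\Xi}=e^{-\Psi(w)}$, where $\Psi(sw)=s^\alpha\Psi(w)$ for $s>0$, $\Psi(-w)=\overline{\Psi(w)}$, and $\re\Psi(w)=\int|w^\top y|^\alpha\,\Gamma(dy)$ for a finite measure $\Gamma$ on the unit sphere. Also,
\[
r_n=n^{1/\alpha+o(1)},\qquad\sup_nnQ(r_n)<\infty,\qquad\E\min\{1,|\xi|^2/z^2\}=z^{-\alpha+o(1)}\ \text{ as }z\to\infty,
\]
and $\Psi_n(w):=n(1-\E e^{iw^\top\xi/r_n})\to\Psi(w)$ locally uniformly. If $\alpha=2$, then
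\[
nr_n^{-2}\E[\xi\xi^\top;|\xi|\le r_n]\to\operatorname{Cov}\Xi,\qquad nr_n^{-1}\E[|\xi|;|\xi|>\epsilon r_n]\to0\ \text{ for all }\epsilon>0 .
\]
\end{lemma}

We also need a small-ball bound. For independent real variables $y_t$, Markov's inequality and the bound $e^{-s}\le1-s/2$ on $[0,1]$ give
\begin{equation}\label{eq:small}
\PP\Big(\sum_ty_t^2\le z^2\Big)\le\exp\Big(1-\frac12\sum_t\E\min\{1,y_t^2/z^2\}\Big).
\end{equation}

\begin{theorem}\label{thm:rot}
Under Assumptions~\ref{as:H}--\ref{as:step}, there are scalars $\sigma_n$, possibly random, with the following property. Every subsequence of $X_n/\sigma_n$ has a further subsequence that converges in law to a rotationally invariant distribution with a density. In case (a) we can take $\sigma_n=r_N/N$.
\end{theorem}

\begin{proof}
Fix $\lambda\in\R^{B+1}$. Call step $t$ \emph{large} if $|\xi_t|\ge2t^{1/4}$. At such a step $M_t^\circ=K_t(\alpha_t^\circ)$.

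\emph{Case (a): preliminaries.} Let $\sigma_n=r_N/N$, so that $Y_t/\sigma_n=w_t^\top\xi_t/r_N$ and $\tau_n=o(\sigma_n)$. For $s>0$ we have
\begin{equation}\label{eq:Q}
NQ(r_N/s)\le(s+s^2)NQ(r_N)\le C(s+s^2).
\end{equation}
With Lemma~\ref{lem:w}(i), this gives $\E\min\{1,V_n^2/(D\sigma_n)^2\}\le\sum_tQ(Dr_N/|w_t|)\le C/D$ for $D\ge1$. So $V_n=O_P(\sigma_n)$, and by Lemma~\ref{lem:index} it suffices to treat $S_n/\sigma_n$.

Since $\re\Psi(u)>0$, the measure $\Gamma$ charges a set $\{y:|u^\top y|\ge c_0\}$ with $c_0>0$. Lemma~\ref{lem:w}(i) and (iii) then give, for large $n$,
\begin{equation}\label{eq:bn}
c\le b_n:=\frac1N\sum_t\re\Psi(w_t)\le C .
\end{equation}

Let $R_t$ be i.i.d.\ copies of a vector $R$ with three finite moments, independent of the data. We claim that
\begin{equation}\label{eq:cf}
\E\exp\Big(i\lambda^\top\sum_t\frac{Y_tR_t}{\sigma_n}\Big)=\exp\Big(-\frac1N\sum_t\E\Psi\big((\lambda^\top R)w_t\big)\Big)+o(1).
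\end{equation}
The left side is $\prod_t(1-z_t)$ with $z_t=N^{-1}\E\Psi_N((\lambda^\top R)w_t)$. Since $\E\xi=0$ and $|1-e^{iy}+iy|\le2\min\{|y|,y^2\}$, \eqref{eq:Q} gives $|\Psi_N(w)|\le C(|w|+|w|^2)$. Hence $\sum_t|z_t|\le C$ and $\max_t|z_t|\to0$, so the product is $\exp(-\sum_tz_t)+o(1)$. The same bound and locally uniform convergence give
\[
|\Psi_N(w)-\Psi(w)|\le o(1)\,(|w|^{1/2}+|w|^{2+\delta})\quad\text{uniformly in }w.
\]
Lemma~\ref{lem:w}(i) now proves \eqref{eq:cf}.

\emph{Case (a) with $\alpha<2$.} The summands of $S_n-\sum_tY_tK_t(\alpha)$ are independent and centered, and they vanish at large steps. The second moment of this difference is at most
\[
CN^{-1}\E[|\xi|^2;|\xi|\le2n^{1/4}]\le N^{-1}(n^{1/4})^{2-\alpha+o(1)}.
\]
This is $o(\sigma_n^2)$, because $\sigma_n^2=N^{-1}(N^{1/\alpha})^{2-\alpha+o(1)}$ and $N^{1/\alpha}\ge n^{\rho/2}$ with $\rho>\frac12$. We can therefore apply \eqref{eq:cf} with $R=K=K(\alpha)$. By Lemma~\ref{lem:mult}(iii),
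\begin{equation}\label{eq:iso}
\E\Psi\big((\lambda^\top K)w\big)=\E(\lambda^\top K)_+^\alpha\,\Psi(w)+\E(\lambda^\top K)_-^\alpha\,\overline{\Psi(w)}
=|\lambda|^\alpha\,\E|K_0|^\alpha\,\re\Psi(w).
\end{equation}
The imaginary part, which carries the unknown skewness, has cancelled. The characteristic function of $S_n/\sigma_n$ is thus $\exp(-b_n\E|K_0|^\alpha|\lambda|^\alpha)+o(1)$. By \eqref{eq:bn}, every subsequence has a further subsequence along which it tends to $\exp(-c|\lambda|^\alpha)$ for some $c>0$. This function is continuous, radial and integrable, as required.

\emph{Case (a) with $\alpha=2$.} The variables $y_t=Y_t\lambda^\top M_t^\circ/\sigma_n$ are independent and centered. Let $z_t=1-\E e^{iy_t}$. As above, $|z_t|\le C(|w_t|+|w_t|^2)/N$, so the characteristic function of $S_n/\sigma_n$ is $\exp(-\sum_tz_t)+o(1)$. Taylor's formula gives
\[
\Big|z_t-\tfrac12\E[y_t^2;|\xi_t|\le r_N]\Big|\le C|w_t|^{2+\delta}\,\E\Big[\Big|\frac\xi{r_N}\Big|^{2+\delta};|\xi|\le r_N\Big]+C|w_t|\,\E\Big[\frac{|\xi|}{r_N};|\xi|>r_N\Big].
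\]
Both expectations on the right are $o(1/N)$ by Lemma~\ref{lem:doa}; for the first, split at $|\xi|=\epsilon r_N$ and let $\epsilon\to0$. By Lemma~\ref{lem:mult}(i),
\[
\sum_tz_t=b_n'|\lambda|^2+o(1),\qquad b_n'=\frac1{2r_N^2}\sum_t\E\big[m_t^2\,(w_t^\top\xi_t)^2;\ |\xi_t|\le r_N\big],
\]
where $m_t=m(\theta_t(|\xi_t|),2)\in[1,C]$. Lemma~\ref{lem:doa} gives $b_n-o(1)\le b_n'\le C$, and we conclude as before.

\emph{Case (b).} Put $z=N\tau_n=N^{1/\alpha}n^{-\delta}$, which tends to infinity. Lemma~\ref{lem:w}(iii) and Assumption~\ref{as:tail}(b) give
\[
\sum_t\E\min\{1,(w_t^\top\xi)^2/z^2\}\ge cNz^{-\alpha}=cn^{\alpha\delta}.
\]
By \eqref{eq:small}, $\PP(V_n>\tau_n)\to1$.

By symmetry we may write $\xi_t=\varsigma_t\xi_t'$, with independent fair signs $\varsigma_t$ that are independent of the sequence $(\xi_t')$ and of the auxiliary variables. Condition on $(\xi'_t)$, which fixes all $|\xi_t|$, $|Y_t|$ and $\alpha_t^\circ$. Condition also on $U_t$ at the large steps. The summands of $S_n$ are then independent and centered, with covariances $Y_t^2m_t^2I$ for some $m_t\ge1$. At large steps they are exactly Gaussian, by Lemma~\ref{lem:mult}(ii). At the other steps $|Y_t|\le2t^{1/4}|a_t|$, and the third moment of $|M_t^\circ|$ is at most $C\ell_n^3$.

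Let $\sigma_n^2=\sum_tY_t^2m_t^2\ge V_n^2$. Compare each factor of the conditional characteristic function of $S_n/\sigma_n$ with the Gaussian factor of the same covariance. On $\{V_n>\tau_n\}$, the product differs from $e^{-|\lambda|^2/2}$ by at most
\[
C\ell_n^3\sum_{t\text{ not large}}\frac{|Y_t|^3}{\sigma_n^3}\le\frac{C\ell_n^3\max_tt^{1/4}|a_t|}{\tau_n}\to0 .
\]
So $S_n/\sigma_n$ is asymptotically standard normal. By Lemma~\ref{lem:index}, so is $X_n/\sigma_n$.
\end{proof}

\subsection{From Rotational Invariance to the Cheap Bootstrap}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $T_n=F(X_n/\sigma_n)$, where $F(y)=y_0/(B^{-1}\sum_{b\ge1}y_b^2)^{1/2}$. This function is continuous almost everywhere and depends only on the direction of $y$. Under each limit in Theorem~\ref{thm:rot} that direction is uniform on the sphere, as it is for a standard normal vector. So $F$ has law $t_B$ under every such limit, and $T_n\Rightarrow t_B$.

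These limits have densities, which gives the claim about length in (i). Plain SGD is run $0$ of COnB. By Lemma~\ref{lem:lin}, \eqref{eq:bn} and \eqref{eq:cf} with $R=O$, its error divided by $\sigma_n$ is tight and has only nondegenerate stable limit points. This completes (i).

If $\alpha=2$, then $\Psi$ is a quadratic form. As $\E OO^\top=I$, the right side of \eqref{eq:cf} with $R=O$ is $\exp(-b_n|\lambda|^2)+o(1)$, and (ii) follows by the argument above.

For (iii), we have $\sigma_n\asymp N^{-1/2}$, and Lemma~\ref{lem:w} gives
\[
\E\Big|S_n-\sum_tY_tO_t\Big|^2\le C\sum_t|a_t|^2\,\E[|\xi|^2;|\xi|>t^{1/4}]=o(1/N).
\]
By Lemmas~\ref{lem:lin} and \ref{lem:index}, the two versions of $X_n$ differ by $o_P(N^{-1/2})$. The endpoints are Lipschitz functions of $X_n$.
\end{proof}

For $\alpha<2$ the coordinates of the limit in case (a) are dependent. Rotational invariance takes the place of the asymptotic independence used by \citet{Lam} and \citet{LW}.

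\section{Application in Regression}
Let the covariate $\phi\in\R^d$ satisfy $\E|\phi|^4<\infty$ and $\E\phi\phi^\top\succ0$. In both models below the sampled Hessians have rank at most one. For $d\ge2$ they therefore fall outside the theorem of \citet{LW}, although they are the models used in that paper's experiments.

In linear regression the response is $\phi^\top x^*+\varepsilon$, and least squares gives $\nabla h=\phi\phi^\top(x-x^*)-\varepsilon\phi$. Let $\varepsilon$ be centered, independent of $\phi$, and attracted to a stable law of index $\alpha\in(1,2]$ with any skewness. Assumptions~\ref{as:H} and \ref{as:mom} hold for all $p\in(1,\alpha)$. Let $\psi_n\to\psi$ be the exponents that Lemma~\ref{lem:doa} associates with $\varepsilon$. Since $|\psi_n(s)|\le C(|s|+s^2)$, dominated convergence gives $\E\psi_n(-w^\top\phi)\to\E\psi(-w^\top\phi)$. The limit is continuous in $w$ and has positive real part at $w=u$, so Assumption~\ref{as:tail}(a) holds. Theorem~\ref{thm:main} applies for every $\rho\in(1/\alpha,1)$, and for $\rho=1$ if $\eta\lambda_{\min}(G)>\frac12$.

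In correctly specified logistic regression, $H$ is strictly convex with a Lipschitz Hessian, and $\operatorname{Cov}\xi=G\succ0$. Also $|\xi|\le|\phi|$ and $|\nabla h(x,\zeta)-\xi|\le|\phi|^2|x-x^*|/4$. Assumptions~\ref{as:H}--\ref{as:tail} hold with $p=\alpha=2$. Under Assumption~\ref{as:step}, both COnB and BCOnB are therefore exact for both outputs.

\appendix
\section{Supporting Lemmas and Remaining Proofs}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:w}}
We have $\|\Phi_{t,s}\|\le C\exp(-\mu\sum_{j=t+1}^s\eta_j)$. For $\rho=1$ this is at most $C(t/s)^\nu$. For $\rho<1$, comparison with an integral gives
\begin{equation}\label{eq:kernel}
\sum_{s\ge t}(s+1-t)^j\|\Phi_{t,s}\|\le Ct^{(j+1)\rho},\qquad j=0,1,
\end{equation}
and we also have $(n/t)^\rho\le C\exp(\frac\mu2\sum_{j=t+1}^n\eta_j)$. Therefore
\[
|w_t|\le\begin{cases}
C(n/t)^{1-\nu},&\rho=1,\ \text{either output},\\
C,&\rho<1,\ \text{average},\\
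Ce^{-c(n-t)/N},&\rho<1,\ \text{last iterate}.
\end{cases}
\]
Part (i) follows once $(2+\delta)(1-\nu)<1$. The same bounds give
\begin{gather*}
\max_tt^{1/4}|a_t|\le C(n^{1/4}/N+n^{-\nu}),\qquad\sum_t|a_t|t^{-\beta}\le Cn^{-\beta},\\
\sum_t|a_t|^pt^{-\beta}\le C\ell_n(N^{1-p}n^{-\beta}+n^{-p\nu}).
\end{gather*}
Recall that $n^\rho\le N\le n$. Both $n^{1/4}/N$ and $n^{-\nu}$ are smaller than $N^{-1/2}\le N^{1/\alpha-1}$ by a power of $n$. The ratio of $n^{-\beta}$ to $N^{1/\alpha-1}$ is at most $n^{1-1/\alpha-\beta}$. Since $p\le\alpha$, the ratio of $N^{1/p-1}n^{-\beta/p}$ to $N^{1/\alpha-1}$ is at most $n^{(1-\beta)/p-1/\alpha}$. Both exponents are negative because $1-\beta<1/\alpha$. This proves (ii) for small $\delta$.

For (iii), telescoping gives $\sum_{t\le s}\eta_t\Phi_{t,s}=G^{-1}(I-\Phi_{0,s})$, so $\sum_ta_t\to u$. Let $|y|=1$ and $|u^\top y|\ge c_0$, and let $k$ count the indices with $|w_t^\top y|\ge c_1$. For large $n$, part (i) and the Cauchy--Schwarz inequality give
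\[
\frac{c_0}2\le\frac1N\sum_t|w_t^\top y|\le\frac{\sqrt{c_1}}N\sum_t|w_t|^{1/2}+C\sqrt{k/N}\le C\sqrt{c_1}+C\sqrt{k/N}.
\]
For small $c_1$ this forces $k\ge c_1N$.\qed

\subsection{Proof of Lemma~\ref{lem:lin}}
Take $x^*=0$. Let $\mathcal F_t$ be generated by the data and the auxiliary variables up to step $t$. In all three algorithms, given $\mathcal F_{t-1}$ and $\zeta_t$, each $W_{t,b}$ has mean one and $L^p$ norm at most $C\ell_t$. The gradient of $|x|^p$ is H\"older of order $p-1$, so
\begin{equation}\label{eq:p}
|x+y|^p\le|x|^p+p|x|^{p-2}x^\top y+C|y|^p,
\end{equation}
with the middle term read as zero at $x=0$. In particular, martingale differences $D_t$ satisfy the von Bahr--Esseen inequality
\begin{equation}\label{eq:vbe}
\E\Big|\sum_tD_t\Big|^p\le C\sum_t\E|D_t|^p .
\end{equation}

\emph{Convergence.} Fix a run and write $x=x^b_{t-1}$. By \eqref{eq:p} and Assumption~\ref{as:mom},
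\begin{equation}\label{eq:drift}
\E\big[|x_t^b|^p\mid\mathcal F_{t-1}\big]\le|x-\eta_t\nabla H(x)|^p+C(\eta_t\ell_t)^p(1+|x|^p).
\end{equation}
Since $|\nabla H(x)|\le L|x|$, a second use of \eqref{eq:p} bounds the first term on the right by $(1+C\eta_t^p)|x|^p-p\eta_t|x|^{p-2}x^\top\nabla H(x)$.

Assumption~\ref{as:step} and $p\le\alpha$ give $\rho>1/\alpha$, and hence $\rho p=\rho+\rho(p-1)>1$. So $\sum_t(\eta_t\ell_t)^p<\infty$. We use the theorem of \citet{RS}: if nonnegative adapted sequences satisfy $\E[R_t\mid\mathcal F_{t-1}]\le(1+\epsilon_t)R_{t-1}+\epsilon_t-R'_{t-1}$ with summable constants $\epsilon_t\ge0$, then almost surely $R_t$ converges and $\sum_tR'_t<\infty$. Thus $|x_t^b|$ converges, and
\[
\sum_{t\ge1}\eta_t|x^b_{t-1}|^{p-2}(x^b_{t-1})^\top\nabla H(x^b_{t-1})<\infty .
\]
A positive limit would contradict Assumption~\ref{as:H} and $\sum_{t\ge1}\eta_t=\infty$. Hence $x_t^b\to0$ almost surely.

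\emph{Local rate.} Choose $\varrho\in(0,1]$ such that, for $|x|\le\varrho$ and all large $t$,
\[
|\nabla H(x)-Gx|\le C|x|^p,\qquad|x-\eta_t\nabla H(x)|\le(1-\mu\eta_t)|x| .
\]
For a large $t_0$ and $t>t_0$, let $J_t$ be the indicator that $|x_s^b|\le\varrho$ for all $b$ and all $t_0\le s<t$. It is $\mathcal F_{t-1}$-measurable, and $\PP(J_t=1\text{ for all }t>t_0)\to1$ as $t_0\to\infty$. By \eqref{eq:drift} and $\beta<\rho(p-1)$, the numbers $f_t=\E[J_{t+1}|x_t^b|^p]$ satisfy
\[
f_t\le(1-\mu\eta_t)f_{t-1}+C\eta_tt^{-\beta}.
\]
For large $t$ we have $(1-\mu\eta_t)(t-1)^{-\beta}\le(1-c\eta_t)t^{-\beta}$; when $\rho=1$ this uses $\beta<\eta\mu$. Induction gives $f_t\le Ct^{-\beta}$. With $\Delta_t^b=\nabla h(x^b_{t-1},\zeta_t)-\xi_t$, it follows that
\begin{equation}\label{eq:rate}
\E\big[J_t(|x^b_{t-1}|^p+|\Delta_t^b|^p)\big]\le Ct^{-\beta},\qquad t>t_0,
\end{equation}
where $C$ may depend on $t_0$.

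\emph{Expansion.} Unrolling the recursion gives
\begin{align*}
v^\top\hat x^b={}&-\sum_tY_tW_{t,b}+\eta_1^{-1}a_1^\top(I-\eta_1G)x_0\\
&-\sum_ta_t^\top\big(W_{t,b}\Delta_t^b-\nabla H(x^b_{t-1})\big)-\sum_ta_t^\top\big(\nabla H(x^b_{t-1})-Gx^b_{t-1}\big).
\end{align*}
The initial term and the terms with $t\le t_0$ are $O_P(\max_t|a_t|)$. Insert $J_t$ in the other terms of the last two sums. The first becomes a martingale sum, with $L^p$ norm at most $C\ell_n(\sum_t|a_t|^pt^{-\beta})^{1/p}$ by \eqref{eq:vbe} and \eqref{eq:rate}. The second has $L^1$ norm at most $C\sum_t|a_t|t^{-\beta}$. All these bounds are $o(\tau_n)$ by Lemma~\ref{lem:w}(ii). Letting $n\to\infty$ and then $t_0\to\infty$, we obtain $X_n=-\sum_tY_t\hat M_t+o_P(\tau_n)$. For COnB, $\hat M_t=O_t$, and the proof is complete.

\emph{The angle.} We claim that $|\xi_t|\,|\theta_t(|g_t|)-\theta_t(|\xi_t|)|\le2\pi|\Delta_t^0|$. If $|\xi_t|\le4t^{1/4}$, this follows from the Lipschitz constant of $\theta_t$. Otherwise the angles can differ only if $|g_t|<2t^{1/4}$, and then $|\xi_t|\le2|\Delta_t^0|$. Consequently the vectors
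\[
J_tY_t\big\{\hat M_t-M_t(\theta_t(|\xi_t|),\hat\alpha_t)\big\}
\]
have $p$th moments at most $C\ell_t^p|a_t|^pt^{-\beta}$. They are martingale differences, because both multipliers have mean $e_0$ given $\mathcal F_{t-1}$ and $\zeta_t$. The preceding argument shows that this replacement also costs $o_P(\tau_n)$.\qed

\subsection{Proof of Lemma~\ref{lem:index}}
In both cases of Assumption~\ref{as:tail}, $\E\min\{1,|\xi|^2/z^2\}\ge z^{-\alpha+o(1)}$. Apply \eqref{eq:small} with $z=t^{1/\alpha-\epsilon}$ for small $\epsilon>0$. The Borel--Cantelli lemma gives $A_t^\circ\ge t^{1/\alpha-o(1)}$ almost surely. If $1\le q\le2$ and $\E|\xi|^q<\infty$, then also
\[
A_t^\circ\le1+\Big(\sum_{s<t}|\xi_s|^q\Big)^{1/q}=O(t^{1/q})\quad\text{almost surely}.
\]
This applies to $q=p$, and in case (a) to every $q\in[1,\alpha)$.

Since $\beta+1/\alpha>1$, \eqref{eq:rate} gives $\sum_{s>t_0}s^{-1/\alpha}J_s|\Delta_s^0|^p<\infty$ almost surely. Letting $t_0\to\infty$ removes $J_s$. By Kronecker's lemma,
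\[
|A_t-A_t^\circ|\le\Big(\sum_{s<t}|\Delta_s^0|^p\Big)^{1/p}=o(t^{1/(p\alpha)})=o(A_t^\circ).
\]
In both cases it follows that, almost surely, $\hat\alpha_t-\alpha_t^\circ\to0$ and $\liminf_t\alpha_t^\circ\ge p$.

By Lemma~\ref{lem:lin}, it remains to bound
\[
\sum_tY_t\sin\theta_t(|\xi_t|)\,\big\{K_t(\hat\alpha_t)-K_t(\alpha_t^\circ)\big\}.
\]
Fix $\epsilon>0$. The map $\omega\mapsto K(\omega)$ is uniformly continuous from $[(1+p)/2,2]$ to $L^2$. Choose $\epsilon'$ such that indices in this interval at distance at most $\epsilon'$ give multipliers at $L^2$ distance at most $\epsilon$. Call $t$ good if $\hat\alpha_t$ and $\alpha_t^\circ$ are such a pair.

Almost surely only finitely many $t$ are not good, and they contribute $O_P(\max_t|a_t|)=o_P(\tau_n)$. Given all the data, both indices are determined by the auxiliary variables before step $t$. The good terms therefore form a martingale sum, with conditional second moment at most $\epsilon^2V_n^2$. Since $\epsilon$ is arbitrary, the lemma follows.\qed

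\subsection{Proof of Theorem~\ref{thm:irregular}}
Condition \eqref{eq:D} implies $p\le\alpha$ and $r\ge cN^{1/\alpha}$. So Lemmas~\ref{lem:w} and \ref{lem:lin} apply, $\tau_n=o(r/N)$, and $r$ exceeds $n^{1/4}$ by a power of $n$. Write $K_t=k_t\chi_t\tilde Z_t$ for the multiplier \eqref{eq:K} with parameters $\kappa_t$ and $\omega=2$. Then $k_t\asymp(\kappa_t-1)^{-1}\to\infty$. With large steps defined as before,
\begin{equation}\label{eq:three}
-X_n=e_0\sum_tY_t+\sum_{t\text{ not large}}Y_t\big\{M_t(\theta_t(|\xi_t|),2)-e_0\big\}+\sum_{t\text{ large}}Y_t(K_t-e_0)+o_P(r/N).
\end{equation}

The bound \eqref{eq:Q} holds with $r$ in place of $r_N$. As in the proof of Theorem~\ref{thm:rot}, it gives $V_n=O_P(r/N)$ and
\[
\Big|1-\E\exp\Big(is\frac Nr\sum_tY_t\Big)\Big|\le C(|s|+s^2),\qquad s\in\R .
\]
The first sum in \eqref{eq:three} is therefore $O_P(r/N)$.

For the second sum, let $f(z)=z^2Q(z)=\E\min\{z|\xi|,|\xi|^2\}$. This function is Lipschitz, and by \eqref{eq:D} it satisfies $zf'(z)\ge z^2\PP(|\xi|>z)\ge c_0f(z)$ for almost all large $z$. Hence $f(z)/z^{c_0}$ is eventually nondecreasing. The second sum has independent centered terms, and its second moment is at most
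\[
C\ell_n^2N^{-1}f(2n^{1/4})=o(N^{-1}f(r))=o(r^2/N^2).
\]

Let $\sigma_n^2=\sum_{t\text{ large}}k_t^2Y_t^2$. Fix $D\ge1$ and take $c_1$ from Lemma~\ref{lem:w}(iii). For $t>c_1N/2$ consider the independent events
\[
\big\{|\xi_t|>r/D,\ \ |w_t^\top\xi_t|\ge c_1|\xi_t|\big\}.
\]
By Lemma~\ref{lem:w}(iii) and \eqref{eq:D}, for large $n$ their probabilities sum to at least $cNQ(r/D)\ge cD$. So one of them occurs with probability at least $1-e^{-cD}$. Its step is large and has $|Y_t|\ge c_1r/(DN)$. Since $k_t\to\infty$ and $D$ is arbitrary, $\sigma_nN/r\to\infty$ in probability. Thus only the third sum in \eqref{eq:three} matters on the scale $\sigma_n$.

Let $\varsigma_t=1$ if $U_t\le\frac12$, and $\varsigma_t=-1$ otherwise. As $\kappa_t\to1$, we have $\|\chi_t-\varsigma_t\|_2\to0$. The vectors $K_t-e_0-k_t\varsigma_t\tilde Z_t$ are therefore centered, with $L^2$ norm $o(k_t)$. Any fixed number of terms is $o_P(\sigma_n)$. Conditioning on the data, we find that the third sum equals
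\[
\sum_{t\text{ large}}k_tY_t\,\varsigma_t\tilde Z_t+o_P(\sigma_n).
\]
Given the data, the leading term is exactly normal with mean zero and covariance $\sigma_n^2I$. Hence $X_n/\sigma_n$ is asymptotically standard normal, and $T_n\Rightarrow t_B$. The bound on the length follows from $\sigma_n\le C(\kappa_n-1)^{-1}V_n$.\qed

\subsection{Proof of Proposition~\ref{prop:limits}}
\emph{(i)} Lemma~\ref{lem:lin} applies with $\alpha=2$. We have $\sum_{s=t}^n\eta_{s+1}\Phi_{t,s}=G^{-1}(I-\Phi_{t,n+1})$ and $0\le\eta_t-\eta_{s+1}\le Ct^{-1-\rho}(s+1-t)$. By \eqref{eq:kernel},
\[
|w_t-u|\le Ct^{\rho-1}+Ce^{-c(n-t)/n^\rho}.
\]
Hence $\sum_t|w_t-u|^p\le Cn^\rho$. Put $y_t=u^\top\xi_t$. By \eqref{eq:vbe} and $p>2\rho$,
\[
-nX_n=\sum_ty_tO_t+o_P(\sqrt n).
\]
Suppose $y_1$ is attracted to the normal law. Its normalizing constants are at least of order $\sqrt n$. The computation \eqref{eq:cf}, in dimension one and with unit weights, then gives a normal limit with covariance proportional to $I$. So $T_n\Rightarrow t_B$.

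Conversely, let $V^2=\sum_ty_t^2$, which is eventually at least $cn$. Define $R\ge0$ by $R^2=(BV^2)^{-1}\sum_{b=1}^B(\sum_ty_tO_{t,b})^2$. Given the data, $R^2$ has mean one and variance at most $C/B$, with $C$ absolute. If $T_n\Rightarrow t_B$, then $-V^{-1}\sum_ty_t=T_nR+o_P(1)$. The left side does not depend on $B$. Letting $n\to\infty$ and then $B\to\infty$ shows that it is asymptotically standard normal. By the theorem of \citet{GGM}, a self-normalized sum of i.i.d.\ variables has this property only if their law is centered and attracted to the normal law.

\emph{(ii)} Let $\PP(\zeta>z)=z^{-\alpha}$ for $z\ge1$, with $\alpha\in(1,2)$. Assumptions~\ref{as:H}--\ref{as:step} hold for $p$ close to $\alpha$. Here $w_t\ge0$, and $\Psi(w)$ is a positive multiple of $|w|^\alpha+i\varphi_\alpha w^{\langle\alpha\rangle}$, where $\varphi_\alpha=\tan(\pi\alpha/2)$ and $w^{\langle\alpha\rangle}=|w|^\alpha\operatorname{sign}w$. Put $\Lambda=\lambda^\top O$. By Lemma~\ref{lem:lin} and \eqref{eq:cf}, a deterministic rescaling of $-X_n$ converges in law to a vector $X^{(\alpha)}$ with characteristic function $\exp(-\E|\Lambda|^\alpha-i\varphi_\alpha\E\Lambda^{\langle\alpha\rangle})$.

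Since $\E\Lambda=\lambda_0$, the vector $X^{(\alpha)}+\varphi_\alpha e_0$ has characteristic exponent
\[
\E|\Lambda|^\alpha+i\varphi_\alpha\E[\Lambda^{\langle\alpha\rangle}-\Lambda]\ \longrightarrow\ \E|\Lambda|-\frac{2i}\pi\E[\Lambda\log|\Lambda|]\qquad\text{as }\alpha\downarrow1 .
\]
The limit is continuous in $\lambda$, so these vectors converge in law. But $|\varphi_\alpha|\to\infty$. Coordinate $0$ of $X^{(\alpha)}$ thus diverges in probability, while the other coordinates stay tight. The coverage event is that $X_n$ lies in a fixed closed cone, and the probability of this cone under $X^{(\alpha)}$ tends to zero. The portmanteau theorem completes the proof.

\emph{(iii)} We iterate the rare-atom perturbation of \citet{BS}. We construct $\zeta=\sum_{j\ge0}D_j$ from independent two-valued variables, starting with a fair sign $D_0$. Suppose $D_0,\dots,D_{j-1}$ are chosen. Let $P_j$ be the law of their sum and $\mu_j$ its mean. For a large $n_j$, put $d_j=n_j^{-1/2}\log n_j$ and $\pi_j=1/(n_j\log n_j)$.

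Under $P_j$, the interval $\mathcal J_{n_j}$ is shorter than $d_j/2$ with probability at least $1-1/j$. Such an interval meets at most one of the windows $\mu_j+d_j[k,k+\frac12]$, $k=1,\dots,j$. So some window, with index $k(j)$, is met with probability at most $2/j$. Let $D_j=k(j)d_j/\pi_j$ with probability $\pi_j$, and $D_j=0$ otherwise. With $d_0=\pi_0=1$, we can take $n_j$ so large that also
\[
\|D_j\|_{2-1/j}\le2^{-j},\qquad jd_j\le d_{j-1}/4,\qquad\pi_j\le\pi_{j-1}/2 .
\]

Then $\zeta$ has finite moments of all orders below $2$. Since $\sum_{l>j}\E D_l\le d_j/3$, its mean lies in the window chosen at every stage. A sample of size $n_j$ from its law is within total variation distance $2n_j\pi_j$ of a sample from $P_j$. The coverage at $n_j$ is therefore at most $2/j+2/\log n_j$, which tends to zero.\qed

\end{document}
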